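\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ran}{ran}

\title{On the Stable Resolution Limit of the Beurling-LASSO:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Ferreira Da Costa and Chi states that the Beurling-LASSO recovers two point sources from $N$ slightly noisy Fourier samples, with no extra or missing spike, once $N$ is large and the separation exceeds a constant over $N$. The constant depends only on the point spread function (PSF). We give a short, self-contained proof, consisting of one use of the implicit function theorem and one compactness argument. The same proof handles additional distant sources. We also show that the explicit form of the theorem is false as printed. Its constant $\gamma^\star$ is valid for real amplitudes up to an arbitrarily small margin, which cannot be removed. For complex amplitudes, $\gamma^\star$ can be too small by any factor, and we give an explicit constant to replace it.
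\end{abstract}

\section{Introduction}

Spike deconvolution seeks the locations and amplitudes of point sources that have been blurred by a band-limited PSF. When the sources have to be counted, an estimator should return the right number of them despite the noise. Ferreira Da Costa and Chi \cite{FC} studied how far apart two sources must be for total variation regularization to achieve this. The present paper simplifies the proof of their result and repairs its statement.

\subsection{Observation model}

Let $g$ be the PSF. Its Fourier transform $G(f)=\int g(\tau)e^{-2\pi if\tau}\,d\tau$ vanishes outside $[-B/2,B/2]$. For $N=2n+1$, a complex measure $\mu$ on $\T=\R/\mathbb{Z}$ is observed through
\[
\Phi_g(\mu)=\Big(g_k\int_\T e^{-2\pi ikt}\,d\mu(t)\Big)_{|k|\le n}\in\C^N,\qquad g_k=G(kB/N).
\]
For these samples of an $L_2$ function to have a meaning, the frequencies $kB/N$ are understood to be Lebesgue points of $G$, for instance points of continuity. The ground truth and the data are
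\[
\mu_\star=c_1\delta_{t_1}+c_2\delta_{t_2},\quad c_1,c_2\in\C\setminus\{0\},\qquad \bm z=\Phi_g(\mu_\star)+\bm w .
\]
We call $\Delta=|t_1-t_2|_\T$ the \emph{separation} of $\mu_\star$ and $\theta=|\arg(c_1/c_2)|\in[0,\pi]$ its \emph{phase}. Real amplitudes have $\theta\in\{0,\pi\}$.

\subsection{Reconstruction and support stability}

The Beurling-LASSO minimizes, over all complex measures on $\T$,
\begin{equation}\label{eq:blasso}
\mathcal E(\mu)=\tfrac12\|\bm z-\Phi_g(\mu)\|_2^2+\lambda\|\mu\|_\TV,\qquad\lambda>0 .
\end{equation}

\begin{defn}[Support stability \cite{DP,FC}]
The measure $\mu_\star$ is \emph{stably recoverable} if there is $\alpha>0$ with the following property. For all small $\bm w\ne0$ and $\lambda=\alpha^{-1}\|\bm w\|_2$, the minimizer of \eqref{eq:blasso} is unique, it has as many atoms as $\mu_\star$, and its locations and amplitudes are within $\bigO(\|\bm w\|_2)$ of those of $\mu_\star$.
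\end{defn}

\subsection{Overview of the main result}

The result of \cite{FC} has a qualitative form (Theorem 2 there) and an explicit form (Theorem 6 there). We prove the first in full.

\begin{thm}[Main result, informal statement]\label{thm:informal}
Under the hypotheses (H1)--(H4) of \cite{FC}, there are constants $\gamma$ and $N_0$, depending only on $g$, such that every $\mu_\star$ with $\Delta>\gamma/N$ is stably recoverable when $N\ge N_0$.
\end{thm}

The explicit form asserts that one may take $\gamma=\gamma^\star$, a constant recalled in Section~\ref{sec:main}. We cannot prove this as printed, because it is false for two separate reasons.
\begin{itemize}
\item For complex amplitudes, stability can fail at separations larger than any prescribed multiple of $\gamma^\star/N$ (Proposition~\ref{prop:complex}).
\item Even for real amplitudes, a single $N_0$ need not serve all separations down to $\gamma^\star/N$ (Proposition~\ref{prop:margin}).
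\end{itemize}
Theorem~\ref{thm:main} makes the two corresponding changes. Every $\gamma>\gamma^\star$ works for real amplitudes, and every $\gamma$ above an explicit constant $\gamma_{[0,\pi]}\ge\gamma^\star$ works for complex ones. The theorem also has a converse.

\subsection{Connections to related works}

The only earlier proof we know is that of \cite{FC}. It invokes the stability theorem of Duval and Peyr\'e \cite{DP}, which concerns the dual solution of minimal norm. It then reduces to a canonical measure, identifies that dual solution with a polynomial $Q$ satisfying $Q'(t_s)=0$, computes $Q$ in closed form for each $N$, and lets $N\to\infty$. We keep its idea of passing to the auto-correlation of the PSF by Poisson summation. We need no dual program, no minimal norm certificate, no closed form at finite $N$, and no imported stability theorem.

The error for complex amplitudes lies in the identification step \cite[Lemma 8]{FC}, which is taken from a theory of real measures. At a maximum of $|Q|$, a complex function satisfies $\Re(\overline QQ')=0$, but in general not $Q'=0$. The weaker condition appears in the work of Golbabaee and Poon \cite{GP} on vector-valued measures; see also \cite{CD} for that setting.

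Our analysis at fixed $N$ follows the primal-dual witness method \cite{W}, which Li and Tang \cite{LT} developed for well-separated complex spikes. The use of the implicit function theorem comes from \cite{DP,PKP}, the idea of the converse from \cite{DP}, and interpolation by a kernel and its derivative from \cite{CF}. Lemma~\ref{lem:fixed} is therefore a variant of known results, although we prove it in full. What we add is the compactness argument, which gives uniformity in the separation and the phase, together with the corrected constant and the counterexamples.

\subsection{Organization of the paper}

Section~\ref{sec:pre} introduces the kernels and their interpolants. The main theorem is stated in Section~\ref{sec:main}, proved in Section~\ref{sec:proof}, and extended to more sources in Section~\ref{sec:multi}. Appendix~\ref{app:poisson} justifies the Poisson summation. Appendices~\ref{app:complex} and~\ref{app:margin} contain the counterexamples, on which the main proof does not depend.

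\section{Prerequisites}\label{sec:pre}

\subsection{Notations and regularity conditions}

Put $T=N/B$. We work in the variable $\tau=Tt$, on a circle of length $T$. The sources are then at $\tau_s=Tt_s$, and their signs are $\sigma_s=\sgn c_s=c_s/|c_s|$. The auto-correlation of $g$ and its sampled version are
\[
\kappa(\tau)=\int|G(f)|^2e^{2\pi if\tau}\,df,\qquad K_N(\tau)=\frac1T\sum_{|k|\le n}|g_k|^2e^{2\pi ik\tau/T}.
\]
Throughout, we assume the hypotheses of \cite{FC}:
\begin{itemize}
\item[(H1)] $g\in L_2$ is real and non-zero;
\item[(H2)] $G$ vanishes outside $[-B/2,B/2]$;
\item[(H3)] $G$ is bounded;
\item[(H4)] for $0\le\ell\le3$, the series $\sum_{m\ne0}\kappa^{(\ell)}(\tau+mT)$ converges, and the supremum of its modulus over $|\tau|\le T/2$ is finite and tends to $0$ as $N\to\infty$.
\end{itemize}
Both kernels are smooth, real and even. By the Riemann--Lebesgue lemma, $\kappa$ and its derivatives vanish at infinity, and we set $\kappa^{(\ell)}(\pm\infty)=0$. The integral formula also gives $|\kappa(\tau)|<\kappa(0)$ and $|\kappa''(\tau)|<L:=-\kappa''(0)$ for $\tau\ne0$.

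\begin{lem}[Poisson summation]\label{lem:poisson}
For $0\le\ell\le3$, we have $K_N^{(\ell)}(\tau)=\sum_{m\in\mathbb Z}\kappa^{(\ell)}(\tau+mT)$.
\end{lem}

The proof is in Appendix~\ref{app:poisson}. By (H4), it follows that for $0\le\ell\le3$ and $N\to\infty$,
\begin{equation}\label{eq:conv}
K_N^{(\ell)}(x_N)\to\kappa^{(\ell)}(x)\quad\text{whenever } |x_N|\le T/2\text{ and }x_N\to x\in[-\infty,\infty].
\end{equation}

\subsection{The interpolant of a kernel}

\begin{defn}[Interpolant]
Let $K$ be $\kappa$ or $K_N$. Given distinct sources $\tau_s$ with signs $\sigma_s$, consider
\begin{gather}
Q(\tau)=\sum_s\big(a_sK(\tau-\tau_s)+b_s\sigma_sK'(\tau-\tau_s)\big),\qquad a_s\in\C,\ b_s\in\R,\label{eq:form}\\
Q(\tau_s)=\sigma_s,\qquad\Re\big(\overline{\sigma_s}\,Q'(\tau_s)\big)=0\qquad\text{for all }s.\label{eq:interp}
\end{gather}
This is a square real linear system for the coefficients. If it is invertible, we say that the \emph{interpolant} $Q$ exists. The interpolant is \emph{non-degenerate} if $|Q|<1$ away from the sources and $(|Q|^2)''<0$ at the sources.
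\end{defn}

By \eqref{eq:interp}, the function $|Q|^2$ has value $1$ and slope $0$ at each source.

\begin{lem}\label{lem:exist}
The interpolant of $\kappa$ always exists. For a single source it is non-degenerate.
\end{lem}

\begin{proof}
For a solution of the homogeneous system, put $p(f)=\sum_s(a_s+2\pi ifb_s\sigma_s)e^{-2\pi if\tau_s}$. Then
\[
\int|p|^2|G|^2\,df=\sum_s\Re\big(\overline{a_s}Q(\tau_s)-b_s\overline{\sigma_s}Q'(\tau_s)\big)=0 .
\]
The exponential polynomial $p$ thus vanishes on a set of positive measure, so its coefficients are zero. For one source, the interpolant is $\sigma_1\kappa(\tau-\tau_1)/\kappa(0)$.
\end{proof}

\section{Main Result}\label{sec:main}

Let $Q_{\beta,\theta}$ be the interpolant of $\kappa$ with signs $e^{\pm i\theta/2}$ at the sources $\pm\beta/2$. Every two-source interpolant of $\kappa$ is a copy of some $Q_{\beta,\theta}$, up to translation, conjugation and a unimodular factor. A closed form is given in \eqref{eq:closed}, but the proof does not need it. For a closed set of phases $\Theta\subset[0,\pi]$, define
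\[
\gamma_\Theta=B\sup\{\beta>0:\ Q_{\beta,\theta}\text{ is degenerate for some }\theta\in\Theta\},\qquad\sup\emptyset=0 .
\]

We now recall the constant of \cite{FC}. Let
\begin{align*}
u_\beta(\tau)&=\kappa(\tau-\tfrac\beta2)+\kappa(\tau+\tfrac\beta2),&
\tilde r_\beta&=(L+\kappa''(\beta))u_\beta+\kappa'(\beta)v_\beta',\\
v_\beta(\tau)&=\kappa(\tau-\tfrac\beta2)-\kappa(\tau+\tfrac\beta2),&
\tilde s_\beta&=(L-\kappa''(\beta))v_\beta-\kappa'(\beta)u_\beta',
\end{align*}
and $E(\beta)=-\kappa''(0)^2+\kappa''(\beta)^2-\kappa'(\beta)\kappa'''(\beta)$. Then $\gamma^\star/B$ is the supremum of the $\beta>0$ such that, for some $\tau\ge0$ other than $\beta/2$,
\begin{equation}\label{eq:star}
|\tilde s_\beta(\tau)|\ge\tilde s_\beta(\tfrac\beta2)\quad\text{or}\quad|\tilde r_\beta(\tau)|\ge\tilde r_\beta(\tfrac\beta2)\quad\text{or}\quad E(\beta)\ge0 .
\end{equation}
The first two inequalities are printed as strict in \cite{FC}. However, the proof there (Section 4.4) takes it that equality is also excluded above $\gamma^\star$, and we adopt that reading. It can only increase $\gamma^\star$, so our counterexamples apply under both readings.

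\begin{thm}[Stable resolution limit]\label{thm:main}
Assume (H1)--(H4), and let $\Theta\subset[0,\pi]$ be closed.
\begin{enumerate}
\item[(i)] The constant $\gamma_\Theta$ is finite. For every $\gamma>\gamma_\Theta$ there is $N_0$ such that, for all $N\ge N_0$, every $\mu_\star$ with $\Delta>\gamma/N$ and $\theta\in\Theta$ is stably recoverable.
\item[(ii)] For real amplitudes, the constant is that of \cite{FC}: $\gamma_{\{0,\pi\}}=\gamma^\star$.
\item[(iii)] If $\|Q_{\beta,\theta}\|_\infty>1$, then for all large $N$ no measure with separation $B\beta/N$ and phase $\theta$ is stably recoverable.
\end{enumerate}
\end{thm}

Theorem~\ref{thm:informal} is part (i) with $\Theta=[0,\pi]$. The next two statements show that both departures from \cite[Theorem 6]{FC} are necessary.

\begin{prop}[Complex amplitudes need a larger constant]\label{prop:complex}
For every $M>1$ there are a PSF satisfying (H1)--(H4), a phase $\theta$ and a number $\gamma>M\gamma^\star$ such that, for all large $N$, no measure with separation $\gamma/N$ and phase $\theta$ is stably recoverable.
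\end{prop}

\begin{prop}[The margin is needed]\label{prop:margin}
There is a PSF satisfying (H1)--(H4) such that, for infinitely many $N$, some real measure $\mu_\star$ with $\Delta>\gamma^\star/N$ is not stably recoverable.
\end{prop}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The proof has two steps.
\begin{enumerate}
\item At fixed $N$, the residual of the locally optimal two-spike fit is close to the interpolant of $K_N$. This interpolant therefore governs stability.
\item Seen from one of the sources, the interpolants of $K_N$ converge to an interpolant of $\kappa$, and they inherit its non-degeneracy.
\end{enumerate}

\subsection{Stability for a fixed number of samples}

\begin{lem}\label{lem:fixed}
Fix $N$ and $\mu_\star$, and suppose that the corresponding interpolant $Q$ of $K_N$ exists. If $Q$ is non-degenerate, then $\mu_\star$ is stably recoverable. If $\mu_\star$ is stably recoverable, then $\|Q\|_\infty\le1$.
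\end{lem}

\begin{proof}
We treat complex spaces as real ones, with inner product $\Re(\bm u^*\bm v)$. Let $\bm\varphi(\tau)=\Phi_g(\delta_{\tau/T})$ and $Q_{\bm p}(\tau)=\bm\varphi(\tau)^*\bm p$. For parameters $\xi=(\hat c_s,\hat\tau_s)_s$ near $\xi_\star=(c_s,\tau_s)_s$, put
\[
F(\xi)=\sum_s\hat c_s\bm\varphi(\hat\tau_s),\qquad J(\xi)=\sum_s|\hat c_s|,\qquad D=F'(\xi_\star).
\]
Differentiating in $\hat c_s$ and $\hat\tau_s$ shows that
\begin{equation}\label{eq:dictionary}
F'(\xi)^\top\bm p=\nabla J(\xi)\iff Q_{\bm p}\text{ satisfies \eqref{eq:interp} at the points }\hat\tau_s\text{ with signs }\sgn\hat c_s .
\end{equation}
We have $\bm\varphi(\tau)^*\bm\varphi(\tau')=TK_N(\tau-\tau')$. Hence, for $\zeta=(\dot c_s,\dot\tau_s)_s$, the function $Q_{D\zeta}$ is \eqref{eq:form} with $a_s=T\dot c_s$ and $b_s=-T|c_s|\dot\tau_s$. The system defining $Q$ is therefore equivalent to $D^\top D\zeta=\nabla J(\xi_\star)$. So $D$ is injective, and $Q=Q_{\bm p_0}$ with $\bm p_0\in\ran D$ and $D^\top\bm p_0=\nabla J(\xi_\star)$.

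Fix $\alpha$ and let $\lambda=\|\bm w\|_2/\alpha\to0$. The critical points of $\frac12\|\bm z-F\|_2^2+\lambda J$ are the solutions of
\begin{equation}\label{eq:critical}
F'(\xi)^\top\big(F(\xi_\star)+\bm w-F(\xi)\big)-\lambda\nabla J(\xi)=0 .
\end{equation}
Consider any solution with $\xi-\xi_\star=\bigO(\lambda)$, and its scaled residual
\[
\bm p=\frac{\bm z-F(\xi)}{\lambda}=\frac{\bm w-D(\xi-\xi_\star)}{\lambda}+\bigO(\lambda).
\]
This vector is bounded, so \eqref{eq:critical} gives $D^\top\bm p=D^\top\bm p_0+\bigO(\lambda)$. Also $\Pi\bm p=\Pi\bm w/\lambda+\bigO(\lambda)$, where $\Pi$ is the orthogonal projection onto $(\ran D)^\perp$. Together,
\begin{equation}\label{eq:residual}
\bm p=\bm p_0+\Pi\bm w/\lambda+\bigO(\lambda).
\end{equation}

\emph{Sufficiency.} At $(\xi,\bm w,\lambda)=(\xi_\star,0,0)$, the derivative of \eqref{eq:critical} in $\xi$ is $-D^\top D$. The implicit function theorem therefore gives a solution $\xi=\xi_\star+\bigO(\lambda)$. Let $\hat\mu$ be the measure with these parameters.

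Choose disjoint closed intervals centered at the sources on which $(|Q|^2)''<0$. Outside them, $\sup|Q|<1$. By \eqref{eq:residual}, $\|\bm p-\bm p_0\|_2\le\alpha+\bigO(\lambda)$, so both properties pass to $Q_{\bm p}$ when $\alpha$, and then $\bm w$, are small. By \eqref{eq:dictionary}, $|Q_{\bm p}|^2$ has a critical point $\hat\tau_s$ of value $1$ in each interval. Strict concavity gives $|Q_{\bm p}|<1$ at all other points. For any measure $\mu$, expanding the square gives
\[
\mathcal E(\mu)-\mathcal E(\hat\mu)=\tfrac12\|\Phi_g(\mu-\hat\mu)\|_2^2+\lambda\Big(\|\mu\|_\TV-\Re\int_\T\overline{Q_{\bm p}(Tt)}\,d\mu(t)\Big)\ge0 .
\]
Equality forces $\mu$ to be carried by the atoms of $\hat\mu$, and $\Phi_g(\mu)=\Phi_g(\hat\mu)$. The vectors $\bm\varphi(\hat\tau_s)$ are independent because $F'(\xi)$ is injective, so $\mu=\hat\mu$.

\emph{Necessity.} Suppose that stability holds with some $\alpha$. Take $\bm w$ to be a small multiple of $F(\xi_\star)$, which is a non-zero element of $\ran D$. The parameters of the minimizer solve \eqref{eq:critical} and are $\bigO(\lambda)$-close to $\xi_\star$, so $\bm p\to\bm p_0$ by \eqref{eq:residual}. Adding $c\,\delta_{\tau/T}$ to the minimizer changes $\mathcal E$ by at most $\lambda\big(|c|-\Re(\bar c\,Q_{\bm p}(\tau))\big)+\bigO(|c|^2)$. Hence $|Q_{\bm p}|\le1$, and in the limit $|Q|\le1$.
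\end{proof}

\subsection{Asymptotic analysis by compactness}

\begin{lem}\label{lem:compact}
Consider a sequence of pairs of sources whose distances in the variable $\tau$ tend to $\beta\in(0,\infty]$ and whose phases tend to $\theta$. Let the kernels be $K_{N_j}$ with $N_j\to\infty$, or else all equal to $\kappa$. Then, for large $j$, the interpolant $Q_j$ exists, and:
\begin{enumerate}
\item[(a)] $Q_j$ is non-degenerate if $\beta=\infty$ or if $Q_{\beta,\theta}$ is non-degenerate;
\item[(b)] $\|Q_j\|_\infty>1$ if $\beta<\infty$ and $\|Q_{\beta,\theta}\|_\infty>1$.
\end{enumerate}
\end{lem}

\begin{proof}
It suffices to prove the claims along some subsequence of any given subsequence, so we extract freely. Represent points of the circle in $[-T/2,T/2]$. We may assume that the signs converge and that $\tau_2-\tau_1$ converges in $[-\infty,\infty]$.

By \eqref{eq:conv}, the matrix of the system \eqref{eq:form}--\eqref{eq:interp} converges. Its limit is a two-source matrix of $\kappa$ if $\beta<\infty$, and a direct sum of one-source matrices if $\beta=\infty$. The limit is invertible by Lemma~\ref{lem:exist}, so $Q_j$ exists for large $j$ and its coefficients converge. With the origin at either source, $Q_j$ then converges in $C^2$ on compact sets to the interpolant $Q$ of $\kappa$ at the sources that stay at finite distance. This $Q$ is a copy of $Q_{\beta,\theta}$ if $\beta<\infty$, which proves (b).

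In case (a), $Q$ is non-degenerate, so $(|Q_j|^2)''<0$ at the sources for large $j$. Suppose that $|Q_j(y_j)|\ge1$ at points $y_j$ that are not sources. Put the origin at a source nearest to $y_j$, and assume that $y_j\to y\in[-\infty,\infty]$.
\begin{itemize}
\item If $y=\pm\infty$, then $y_j$ moves away from every source, and $Q_j(y_j)\to0$ by \eqref{eq:conv}.
\item If $0<|y|<\infty$, then $y$ is not a source of $Q$, and $|Q_j(y_j)|\to|Q(y)|<1$.
\item If $y=0$, recall that $|Q_j|^2$ has value $1$ and slope $0$ at the origin. By Taylor's formula, $(|Q_j|^2)''\ge0$ somewhere between $0$ and $y_j$. Hence $(|Q|^2)''(0)\ge0$.
\end{itemize}
Each case is a contradiction.
\end{proof}

\subsection{End of the proof}

(i) Lemma~\ref{lem:compact}(a), with kernel $\kappa$ and $\beta=\infty$, shows that $\gamma_\Theta<\infty$. If no $N_0$ exists for some $\gamma>\gamma_\Theta$, there are $N_j\to\infty$ and measures with $\Delta_j>\gamma/N_j$ and $\theta_j\in\Theta$ that are not stably recoverable. Along a subsequence, $N_j\Delta_j/B\to\beta\in[\gamma/B,\infty]$ and $\theta_j\to\theta\in\Theta$. By Lemma~\ref{lem:compact}(a), their interpolants are eventually non-degenerate. This contradicts Lemma~\ref{lem:fixed}.

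(ii) The function $\tilde r_\beta$ is even and $\tilde s_\beta$ is odd. By substitution, both have first derivative $0$ and second derivative $E(\beta)$ at $\beta/2$. Their values there are $C_+$ and $C_-$ respectively, where
\[
C_\pm=(L\pm\kappa''(\beta))(\kappa(0)\pm\kappa(\beta))-\kappa'(\beta)^2 .
\]
These numbers are positive, by the strict Cauchy--Schwarz inequality in $L_2(|G|^2df)$ for the pairs $(\cos\pi\beta f,\,f\sin\pi\beta f)$ and $(\sin\pi\beta f,\,f\cos\pi\beta f)$. By uniqueness, $Q_{\beta,0}=\tilde r_\beta/C_+$ and $Q_{\beta,\pi}=i\tilde s_\beta/C_-$. One of the two is degenerate exactly when \eqref{eq:star} holds for some $\tau\ge0$ other than $\beta/2$.

(iii) Combine Lemma~\ref{lem:compact}(b) with the second assertion of Lemma~\ref{lem:fixed}. \qed

\section{Extension to Multiple Point Sources}\label{sec:multi}

The extension in \cite[Theorem 11]{FC} has a separate proof there. Its corrected form needs no new argument.

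\begin{thm}[Additional distant sources]
Assume (H1)--(H4), and fix $S\ge3$ and $\gamma>\gamma_\Theta$. There are $N_0$ and $\Gamma$ such that, for $N\ge N_0$, a measure with $S$ atoms is stably recoverable whenever its first two atoms have $\Delta>\gamma/N$ and $\theta\in\Theta$, and every other pair of atoms is at distance at least $\Gamma/N$.
\end{thm}

\begin{proof}
The proof of Lemma~\ref{lem:fixed} does not use the number of sources. If the theorem fails, take counterexamples with $N,\Gamma\to\infty$, and extract so that all signs and all differences $\tau_s-\tau_{s'}$ converge, the latter in $[-\infty,\infty]$. The limit matrix in the proof of Lemma~\ref{lem:compact} is a direct sum of one-source matrices and at most one two-source matrix, the latter with $\beta\ge\gamma/B$ and $\theta\in\Theta$. The limit seen from any source is therefore non-degenerate, and the same three cases apply.
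\end{proof}

\section{Conclusions}

The existence of a stable resolution limit follows from the expansion \eqref{eq:residual} of the residual and from compactness. The constant of \cite{FC} accounts for the phases $0$ and $\pi$, but an intermediate phase can be harder to resolve than both. Our counterexamples use PSFs built for the purpose. We have not determined whether $\gamma_{[0,\pi]}=\gamma^\star$ for the ideal low-pass filter or for the other PSFs tabulated in \cite{FC}.

\appendix

\section{Proof of Lemma \ref{lem:poisson}}\label{app:poisson}

Fix $\tau$ and let $H(f)=(2\pi if)^\ell|G(f)|^2e^{2\pi if\tau}$. Poisson's formula for the Schwartz function $x\mapsto\kappa^{(\ell)}(\tau+x)e^{-\varepsilon x^2}$ reads
\[
\sum_m\kappa^{(\ell)}(\tau+mT)e^{-\varepsilon m^2T^2}=\frac1T\sum_k(H*\psi_\varepsilon)(k/T),
\]
where $\psi_\varepsilon$ is a Gaussian approximate identity. Let $\varepsilon\to0$. The left side tends to $\sum_m\kappa^{(\ell)}(\tau+mT)$, by (H4) and Abel summation. On the right, the terms with $|k|\le n$ tend to $H(k/T)$, since $k/T$ is a Lebesgue point of the bounded function $H$. The other points $k/T$ lie at distance $(|k|-n-\frac12)/T$ from the band, so their total contribution tends to $0$. \qed

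\section{Proof of Proposition \ref{prop:complex}}\label{app:complex}

We make $\kappa'(\beta_0)\kappa'''(\beta_0)$ very large at one separation $\beta_0$. This improves the curvature of the interpolant for the phases $0$ and $\pi$, but reverses it for a suitable intermediate phase.

\paragraph{A closed form.}
Write $k_\ell=\kappa^{(\ell)}(\beta)$, $A_\pm=\kappa(0)\pm k_0$, $c=\cos\frac\theta2$ and $s=\sin\frac\theta2$. Then
\begin{equation}\label{eq:closed}
\begin{gathered}
Q_{\beta,\theta}=cU+isV,\qquad U=\frac{1+bk_1}{A_+}u_\beta+bv_\beta',\qquad V=\frac{1-bk_1}{A_-}v_\beta+bu_\beta',\\
b=\frac{k_1(\kappa(0)\cos\theta-k_0)}{c^2A_-C_++s^2A_+C_-}.
\end{gathered}
\end{equation}
Indeed, this function has the form \eqref{eq:form} with $b_1=-b_2=b$, and $U$ is even while $V$ is odd. At $\beta/2$ we have $U=V=1$, $U'=(k_1-bC_+)/A_+$ and $V'=-(k_1+bC_-)/A_-$. The stated $b$ solves $c^2U'+s^2V'=0$, so \eqref{eq:interp} holds. The function used in \cite{FC} instead has $b=k_1/C_+$ in $U$ and $b=-k_1/C_-$ in $V$.

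Since $u_\beta'''(\beta/2)=k_3=-v_\beta'''(\beta/2)$, we obtain
\begin{equation}\label{eq:curv}
\tfrac12(|Q_{\beta,\theta}|^2)''(\tfrac\beta2)=-b\,k_3\cos\theta+R,
\end{equation}
where $R$ is a continuous function of $(\theta,\kappa(0),L,k_0,k_1,k_2)$ as long as $A_\pm,C_\pm>0$. For the real phases, we use $q_+(x)=\tilde r_\beta(\frac\beta2+x)$ and $q_-(x)=\tilde s_\beta(\frac\beta2+x)$, that is,
\begin{equation}\label{eq:q}
q_\pm(x)=(L\pm k_2)\big(\kappa(x)\pm\kappa(\beta+x)\big)+k_1\big(\pm\kappa'(x)-\kappa'(\beta+x)\big).
\end{equation}

\paragraph{The PSF.}
Let $m(\tau)=(1+|\tau|)e^{-|\tau|}$. Its Fourier transform is $4/(1+4\pi^2f^2)^2$. Moreover $m''(\tau)=(|\tau|-1)e^{-|\tau|}$ and $|m'''|\le2$ almost everywhere.

Let $h(x)=\chi(x)x^3\log|x|$, where $\chi\ge0$ is smooth, supported in $[-1,1]$ and equal to $1$ near $0$. Then $h\in C^2$. Up to smooth compactly supported terms, $h'''=6\chi\log|x|$ and $h''''=6\chi\,\mathrm{p.v.}(1/x)$. The last distribution has a bounded Fourier transform, so $\widehat h(f)=\bigO((1+|f|)^{-4})$.

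Let $\rho\ge0$ be an even Schwartz function of integral $1$ whose transform $\widehat\rho$ is non-negative and supported in $[-\frac12,\frac12]$. For example, take $\widehat\rho$ to be the self-convolution of a suitable even bump. Put $\rho_B(x)=B\rho(Bx)$.

A large $\beta_1\ge4$ and a small $\delta>0$ will be fixed below as absolute constants. Set $\beta_0=2M\beta_1$ and
\[
\kappa_\infty(\tau)=m(\tau)+\varepsilon h(\tau-\beta_0)+\varepsilon h(-\tau-\beta_0),\qquad\kappa=\kappa_\infty*\rho_B .
\]
For small $\varepsilon>0$ we have $\widehat\kappa\ge0$. Since $\kappa$ is a Schwartz function, the continuous even function $G=\sqrt{\widehat\kappa}$ defines a PSF satisfying (H1)--(H4).

As $B\to\infty$, the kernel $\kappa$ tends to $\kappa_\infty$ uniformly, together with two derivatives. Uniformly in $B\ge1$, the function $h'''*\rho_B$ is bounded above on $\R$ and bounded on $\{|x|\ge1\}$. Its value at $0$ tends to $-\infty$. We can therefore fix $\varepsilon$ so small that, for all large $B$:
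\begin{enumerate}
\item[(P1)] $\|\kappa-m\|_{C^2(\R)}\le\delta$, and $\kappa'<0$ on $[\beta_0-2,\beta_0+2]$;
\item[(P2)] $\kappa'''(\tau)\le3$ for $\tau\ge-1$, and $|\kappa'''(\tau)|\le3$ if in addition $|\tau-\beta_0|\ge1$.
\end{enumerate}
With this $\varepsilon$, we still have $\kappa'''(\beta_0)\to-\infty$ as $B\to\infty$.

\paragraph{Real phases.}
Let $\beta\ge\beta_1$. In this paragraph, $o(1)$ denotes a quantity that tends to $0$ as $\beta_1\to\infty$ and $\delta\to0$, uniformly in all other parameters. By \eqref{eq:q}, (P1) and (P2),
\begin{align*}
q_\pm(x)&=m(x)+o(1)&&(x\ge-\beta/2),\\
q_\pm''(x)&=m''(x)-k_1\kappa'''(\beta+x)+o(1)&&(|x|\le\tfrac12).
\end{align*}
In the second line, $-k_1\kappa'''(\beta+x)\le3|k_1|=o(1)$. When $|\beta-\beta_0|\le2$, this follows from $k_1<0$ and $\kappa'''\le3$. Otherwise it follows from $|\kappa'''(\beta+x)|\le3$.

We can thus fix $\beta_1$ and $\delta$ so that $q_\pm>0$ and $q_\pm''<0$ on $[-\frac12,\frac12]$, and $|q_\pm(x)|\le m(\frac12)+o(1)<q_\pm(0)$ for all other $x\ge-\beta/2$. We may also require $A_\pm,C_\pm\ge\frac12$. Since $q_\pm'(0)=0$ and $q_\pm''(0)=E(\beta)$, none of the conditions \eqref{eq:star} holds. Hence $\gamma^\star\le B\beta_1$ for all large $B$.

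\paragraph{An intermediate phase.}
Take $\beta=\beta_0$ and $\cos\theta=m(\beta_0)/2>0$, and let $B\to\infty$. Then $\kappa(0)\to1$, $k_0\to m(\beta_0)$ and $k_1\to m'(\beta_0)<0$. So $b$ has a positive limit, $R$ stays bounded, and $k_3\to-\infty$. Fix $B$ so large that \eqref{eq:curv} is positive. Then $|Q_{\beta_0,\theta}|>1$ at points near $\beta_0/2$, and Theorem~\ref{thm:main}(iii) applies with $\gamma=B\beta_0>M\gamma^\star$. \qed

\section{Proof of Proposition \ref{prop:margin}}\label{app:margin}

We give the kernel faint distant echoes. For selected values of $N$, aliasing brings one of them back to the origin and pushes the threshold upwards.

\paragraph{The PSF.}
Let $B=1$, let $\rho$ be as in Appendix~\ref{app:complex}, and put $N_j=3^{2^j}$ for $j\ge1$. Choose functions $h_j$ whose transforms run through each of $\pm f^{2d}\widehat\rho(f)$, $d=0,1,2,\dots$, infinitely often. The monomials and their first two derivatives are uniformly bounded on $[-\frac12,\frac12]$. Hence $|h_j^{(\ell)}(\tau)|\le C/(1+\tau^2)$ for $\ell\le3$, uniformly in $j$. Define
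\[
\kappa(\tau)=\rho(\tau)+\sum_{j\ge1}\frac{h_j(\tau-N_j)+h_j(\tau+N_j)}{2N_j}.
\]
Then $\widehat\kappa$ is continuous, even, supported in $[-\frac12,\frac12]$ and at least $\widehat\rho/2$. Take $G=\sqrt{\widehat\kappa}$, so that (H1)--(H3) hold. Each term of the series satisfies (H4), and the $j$th contributes $\bigO(1/N_j)$ to the sum in (H4), uniformly in $N$. So (H4) holds by dominated convergence.

Apply Lemma~\ref{lem:poisson} with $T=N_j$. The $j$th pair of echoes is brought back to the origin. The aliases of $\rho$ and of the earlier pairs contribute $\bigO(N_j^{-2})$ by their decay, and the later pairs contribute $\bigO(1/N_{j+1})=\bigO(N_j^{-2})$. Thus, on compact sets and with three derivatives,
\begin{equation}\label{eq:echo}
K_{N_j}=\kappa+h_j/N_j+\bigO(N_j^{-2}).
\end{equation}

\paragraph{Degeneracy at the threshold.}
The function $Q_{\beta,\pi}$ goes from $-i$ to $i$ over a distance $\beta$. Bernstein's inequality $\|Q'\|_\infty\le\pi\|Q\|_\infty$ shows that it is degenerate for $\beta<2/\pi$, so $\gamma^\star>0$. Now put $\beta=\gamma^\star$. By Lemma~\ref{lem:compact}(a), non-degeneracy is an open condition in $\beta$, so one of the conditions \eqref{eq:star} holds at this $\beta$.

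For an even kernel $K$, let $E^K$ and $q_\pm^K$ denote $E(\beta)$ and \eqref{eq:q} computed with $K$ in place of $\kappa$. We have shown that $\Lambda(\kappa)\ge0$ for one of the quadratic forms
\[
\Lambda(K)=E^K\qquad\text{or}\qquad\Lambda(K)=\eta\,q_\pm^K(x_0)-q_\pm^K(0),
\]
where $\eta\in\{-1,1\}$, $x_0\ge-\beta/2$ and $x_0\ne0$.

\paragraph{The first variation.}
The differential $\Lambda'$ at $\kappa$ is a finite combination of evaluations $K\mapsto K^{(\ell)}(x)$ with $x\ge0$, and it is non-zero on even functions. In the first case, $K''(0)$ has coefficient $2L$. In the second case, $K(\beta+x_0)$ has coefficient $L\pm\kappa''(\beta)\ne0$, up to sign. This coefficient is doubled if $x_0=-\beta/2$, which can occur only for $q_+$ because $q_-(-\beta/2)=0$.

It follows that $W(f)=\Lambda'(\cos(2\pi f\,\cdot))$ is a non-zero even entire function. By the Weierstrass approximation theorem, $\int Wf^{2d}\widehat\rho\,df\ne0$ for some $d$. Therefore $\Lambda'(h_j)=\int W\widehat h_j\,df$ takes the same positive value for infinitely many $j$. By \eqref{eq:echo}, $\Lambda(K_N)>0$ for infinitely many $N$.

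For large $N$, the interpolants of $K_N$ at distance $\beta$ with phases $0$ and $\pi$ exist. As in the proof of Theorem~\ref{thm:main}(ii), they are copies of $q_\pm^{K_N}/q_\pm^{K_N}(0)$, and the denominators are positive by \eqref{eq:conv}. So $\Lambda(K_N)>0$ makes one of them exceed $1$ in modulus. For fixed $N$, this persists when $\beta$ is increased slightly above $\gamma^\star$. Lemma~\ref{lem:fixed} completes the proof. \qed

\begin{thebibliography}{9}

\bibitem{FC} M.~Ferreira Da Costa and Y.~Chi, ``On the stable resolution limit of total variation regularization for spike deconvolution,'' \emph{IEEE Trans. Inf. Theory}, 2020. Statement numbers refer to arXiv:1910.01629, revised March 2020.

\bibitem{DP} V.~Duval and G.~Peyr\'e, ``Exact support recovery for sparse spikes deconvolution,'' \emph{Found. Comput. Math.}, vol.~15, no.~5, pp.~1315--1355, 2015.

\bibitem{GP} M.~Golbabaee and C.~Poon, ``An off-the-grid approach to multi-compartment magnetic resonance fingerprinting,'' \emph{Inverse Problems}, vol.~38, no.~8, 085002, 2022.

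\bibitem{CD} M.~Carioni and L.~Del Grande, ``Exact sparse representation recovery in signal demixing and group BLASSO,'' arXiv:2406.09922, 2024.

\bibitem{W} M.~J. Wainwright, ``Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso),'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~5, pp.~2183--2202, 2009.

\bibitem{LT} Q.~Li and G.~Tang, ``Approximate support recovery of atomic line spectral estimation: A tale of resolution and precision,'' arXiv:1612.01459, 2016.

\bibitem{PKP} C.~Poon, N.~Keriven, and G.~Peyr\'e, ``Support localization and the Fisher metric for off-the-grid sparse regularization,'' arXiv:1810.03340, 2018.

\bibitem{CF} E.~J. Cand\`es and C.~Fernandez-Granda, ``Towards a mathematical theory of super-resolution,'' \emph{Comm. Pure Appl. Math.}, vol.~67, no.~6, pp.~906--956, 2014.

\end{thebibliography}

\end{document}
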